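# Few-shot Adaptation to Distribution Shifts by Trading Source Memory for Target Shots

Claude

*Autonomous unpublished manuscript*

## Abstract

A few labeled target examples can be enough to adapt a linear probe when the source embeddings are still available. Often, however, only a summary of the source can be kept. We determine how the size of this summary limits data efficiency, for Gaussian embeddings whose class means shift while their covariance is preserved. Consider dimension $d$, condition number at most $\kappa$ with $\kappa\ge d^2$, class separation $\Delta$, $m\le d/8$ target shots and $B$ stored bits. The minimax target error has an exponent of order
$$\min\Big\{1,\frac{B}{d^2\log\kappa}\Big\}\cdot\frac{m\Delta^4}{d+m\Delta^2}.$$
The lower bound covers every encoding of the source and every classifier, linear or not. Mixing source and target embeddings attains the exponent of unlimited memory. A method that commits to $p$ features before seeing the target keeps only an $O(p/d)$ fraction of it. We also determine the few-shot exponent, up to logarithms, for every regularly decaying covariance spectrum. For eigenvalues $i^{-\alpha}$ with $\alpha\ge1$, it scales as $(B/d^2)^{\min\{1,\alpha-1/2\}}$, with a transition at $\alpha=3/2$.

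## 1 Introduction

A pretrained model that moves to a new domain usually has to be adapted, and labeled examples from that domain are often scarce. A common remedy is to freeze the backbone and refit its last layer. Existing methods differ in how much of the source they use at that moment. DFR (Kirichenko et al., 2023) fits the probe on target data alone. Pro² (Chen et al., 2023) first selects a small set of features from the source. MixPro (Xue et al., 2024) keeps all source embeddings and trains on their convex combinations with the target examples.

Xue et al. argue that selecting features before seeing the target wastes target data, and they prove this for Pro² in a three-dimensional example. They also recognize that keeping the source is a burden. They propose storing only the class means, and leave richer summaries to future work. Both points lead to one question: *how many target shots does it cost to forget part of the source?* An example against one method cannot answer this, because a better summary might lose nothing.

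In this work, we answer the question in the Gaussian discriminant model. We allow any $B$-bit summary of the source and any rule for using it. We prove lower bounds on the target error and match them with one simple family of summaries.

Our analysis has two parts. First, we find the minimax error exponent up to absolute constants (Theorem 5.1). With $m\le d/8$ shots, a constant advantage over guessing is possible exactly when, up to constants,
$$B\cdot m\ \gtrsim\ \frac{d^3\log\kappa}{\Delta^4}\qquad\text{and}\qquad B\ \gtrsim\ \frac{d^2\log\kappa}{\Delta^2}.$$
Here $B$ is capped at $d^2\log\kappa$, beyond which memory improves only constants. Thus memory and shots are inversely proportional down to a threshold, below which few-shot adaptation fails altogether. MixPro attains the full-memory end of this curve (Proposition 5.2).

Second, we go beyond the worst case and fix the spectrum of the embeddings. We give a formula for the few-shot exponent, tight up to logarithms, for all regular spectra (Theorem 5.4). For power laws it gives a scaling law with two phases. Under slow decay, it is optimal to discard most coordinates and keep the full covariance of the rest. Under fast decay, it is optimal to keep all coordinates and a few whitened directions.

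## 2 Related Work

**Last layer adaptation with source statistics.** Besides the methods above, covariance statistics of frozen embeddings are stored in continual learning (Hayes & Kanan, 2020; Goswami et al., 2023). Li et al. (2026) show that blending class prototypes generally cannot reach the separation available to a covariance-aware probe. These works study particular summaries or classifiers. With known covariance, the exponent $m\Delta^4/(d+m\Delta^2)$ is classical (see Raudys & Young, 2004). Random projections have been used in discriminant analysis and two-sample testing (Durrant & Kabán, 2010; Lopes et al., 2011). Our upper bounds combine these ingredients. The main contribution is the proof that no other scheme does substantially better.

**Memory lower bounds.** The closest work is Dagan et al. (2019), who show that finding approximate null vectors or linear separators of a streamed dataset needs $\Omega(d^2)$ bits. Marsden et al. (2022) use the principle that each additional null vector costs about $d$ bits. That principle motivates our first hard instance. Their algorithms must output vectors, whereas ours outputs only a label and may use weak or nonlinear information about the covariance. Other bounds concern streaming regression (Sharan et al., 2019), continual learning (Chen et al., 2022), memorization of training records (Brown et al., 2021; arXiv:2612.50215), and the storage of a regression preconditioner (arXiv:2612.08755). To our knowledge, none gives the trade-off between stored bits, target shots and target error.

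**Sketching the training loss.** Coresets and sketches preserve an objective at all parameter values (Dexter et al., 2024; Alishahi et al., 2026). Their lower bounds do not rule out a much smaller summary that preserves only the accuracy after adaptation. We bound that accuracy directly.

## 3 Problem Formulation

A fixed backbone produces embeddings $z\in\mathbb R^d$, and labels $y$ are uniform on $\{-1,1\}$. The two domains are
$$\text{source: } z\mid y\sim\mathcal N(y\mu_s,\Sigma),\qquad \text{target: } z\mid y\sim\mathcal N(y\mu_t,\Sigma).$$
The *separation* of the target is $(\mu_t^\top\Sigma^{-1}\mu_t)^{1/2}$. We assume no relation between $\mu_s$ and $\mu_t$. As in the domain generalization example of Xue et al., a direction that is noise in the source may carry the label in the target.

A **$B$-bit scheme** consists of an encoder and a decoder. The encoder receives $(\mu_s,\Sigma)$, which corresponds to unlimited source data, and stores $M\in\{0,1\}^B$. The decoder receives $M$, labeled target shots $(z_i,y_i)_{i\le m}$ and a fresh target embedding $z$. It predicts the label of $z$.

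Both parts are arbitrary measurable maps, and they may share random bits for free. Anything learned from the source counts toward $B$, including projections, adapters and synthetic examples. The labels of the shots are fixed in advance. Only the signed shots $t_i=y_iz_i\sim\mathcal N(\mu_t,\Sigma)$ matter, and we write $\bar t$ for their average. The *error* of a scheme is the probability of a wrong prediction.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They are absolute unless stated otherwise.

## 4 Crop, Whiten & Sketch: A Memory-efficient Summary of the Source

**Challenges & considerations.** The Bayes probe is $\Sigma^{-1}\mu_t$. The encoder knows $\Sigma$ but not $\mu_t$. The decoder has a noisy view of $\mu_t$ and too few shots to estimate $\Sigma$. The summary must therefore be useful whichever direction turns out to carry the label.

**Key idea.** After whitening, $q$ random directions retain about a $q/d$ fraction of the squared separation of any target. Each direction costs $d$ numbers. Discarding coordinates first makes directions cheaper, but leaves fewer coordinates with which to cancel noise.

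**Formal description.** Suppose $I\preceq\Sigma\preceq\kappa I$, and fix $1\le q\le D\le d$. A subscript $D$ denotes restriction to the first $D$ coordinates.

**(1) Summarizing the source.** Draw a uniformly random $q\times D$ matrix $O$ with orthonormal rows. Store the matrix $A$ obtained by rounding each entry of $O\Sigma_D^{-1/2}$ to the nearest multiple of $1/(8D^{3/2}\sqrt\kappa)$.

**(2) Probing on the target.** Predict $\operatorname{sign}\langle A\bar t_D,Az_D\rangle$.

**Proposition 4.1.** *This summary takes at most $CqD\log(2D\kappa)$ bits. If $\mu_{t,D}^\top\Sigma_D^{-1}\mu_{t,D}\ge\Delta_D^2$ for some $0<\Delta_D^2\le D$, then the error, with or without rounding, is at most*
$$2\exp\Big(-c\,\frac qD\cdot\frac{m\Delta_D^4}{D+m\Delta_D^2}\Big).$$

## 5 Theoretical Analysis

We show that this family of summaries is optimal in two settings. The first is the worst case over covariances. In the second, the spectrum is prescribed. All proofs are in Appendix A.

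### 5.1 Arbitrary covariances: the advantage of mixing over every small summary

Let $\mathrm{err}^*(B,m)$ be the smallest worst-case error of a $B$-bit scheme. The worst case is over all $(\mu_s,\mu_t,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$ and separation at least $\Delta$.

To see the difficulty, suppose strong nuisance features fill a random subspace of dimension $d/2$. Describing one direction that avoids them takes about $d\log\kappa$ bits, and this direction captures about a $1/d$ share of the signal. The theorem shows that no other use of the bits improves on this rate.

**Theorem 5.1.** *Let $1\le m\le d/8$, $\ 1\le\Delta^2\le cd$, $\ \kappa\ge d^2$ and $B\ge Cd\log\kappa$. Put*
$$\mathcal E=\min\Big\{1,\frac{B}{d^2\log\kappa}\Big\}\cdot\frac{m\Delta^4}{d+m\Delta^2}.$$

*(1) Every scheme is subject to the bound*
$$\mathrm{err}^*(B,m)\ \ge\ \max\Big\{ce^{-C\mathcal E},\ \tfrac12-C\sqrt{\mathcal E}\Big\}.$$
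*This also holds for $B=\infty$, where the decoder knows the source exactly.*

*(2) The scheme of Section 4 with $D=d$ gives $\mathrm{err}^*(B,m)\le2e^{-c\mathcal E}$.*

We now place MixPro on this curve. It fits a linear probe to the embeddings $(1-s)z^{\text{source}}+sz^{\text{target}}$, pairing examples of the same class at random. As in Theorem 5.1 of Xue et al., we use the squared loss and unlimited source data.

**Proposition 5.2.** *Suppose there are $m/2$ shots per class, $m\le d/8$, and the separation is at least $\Delta$ with $\Delta^2\le d$. As $s\uparrow1$, the error of MixPro converges to a limit of at most $2\exp\big(-cm\Delta^4/(d+m\Delta^2)\big)$.*

So mixing attains the best exponent of any method, up to a constant factor. The limit $s\uparrow1$ differs from $s=1$, which is DFR. Even a small source weight determines the probe in the directions that the shots leave unconstrained.

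**The cost of selecting features in advance.** Suppose a method stores $p$ vectors at $O(\log\kappa)$ bits per entry. By part (1), its worst-case exponent is at most an $O(p/d)$ fraction of that of MixPro. This holds however the vectors are chosen and used. For class means, or for no summary at all, the error is $\frac12-O(\Delta/\sqrt d)$ for every $m\le d/8$.

For example, let $\Delta^2$ be a large constant multiple of $\sqrt d$. The number of shots needed for error $1/4$ is as follows.

| Stored bits $B$ | Shots needed |
|---|---|
| $B\ge d^2\log\kappa$ | $\Theta(1)$ |
| $d^{3/2}\log\kappa\lesssim B\le d^2\log\kappa$ | $\Theta(d^2\log\kappa/B)$ |
| $B\ll d^{3/2}\log\kappa$ | more than $d/8$ |

**Milder shifts.** These bounds are consistent with class means working well when the source classifier remains accurate on the target. A weakly useful source classifier does not remove the obstruction. Appending an independent unit-variance coordinate with class means $\pm\Delta_0$ in both domains adds only $2\Delta_0^2$ to the divergence bounded in Appendix A.3.

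### 5.2 Prescribed spectra: a scaling law in memory and shots

The hard covariance above has a large spectral gap. We now ask what happens when the eigenvalues decay gradually.

**Assumption 5.3.** (1) The dimension $d\ge2$ is a power of two, and $\Sigma=U\operatorname{diag}(\lambda_1,\dots,\lambda_d)U^\top$ with $U$ Haar distributed on the orthogonal group. (2) The spectrum is fixed and *regular*: $\lambda_d=1$, the sequence $i\lambda_i$ is nonincreasing, and $\lambda_i\le\beta\lambda_{2i}$ for $i\le d/2$. (3) The mean $\mu_s$ is any function of $U$, and $\mu_t\sim\mathcal N(0,\frac{\Delta^2}{d}I)$ is independent of $U$.

The expected squared separation then lies between $\Delta^2/(2\beta)$ and $\Delta^2$. Let $\mathrm{err}^*_\lambda(B,m)$ be the smallest error of a $B$-bit scheme, averaged over $U$ and $\mu_t$.

Keeping $r$ coordinates allows the noise variance to be reduced to about $r\lambda_r/d$. The budget then pays for about $\min\{r,B/r\}$ directions. The next theorem shows that the best choice of $r$ is optimal among all schemes, up to logarithms.

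**Theorem 5.4.** *Under Assumption 5.3, let $m\Delta^2\le d/(8\log_2d)$ and $B\ge\max\{md,\ Cd\log d\}$. Put*
$$\mathcal E_\lambda=m\Delta^4\max_{r\in\{1,2,4,\dots,d\}}\frac{\min\{r,B/r\}}{(r\lambda_r)^2}.$$
*Then, with constants depending only on $\beta$,*
$$\max\Big\{ce^{-C\mathcal E_\lambda\log^2d},\ \tfrac12-C\sqrt{\mathcal E_\lambda}\log d\Big\}\ \le\ \mathrm{err}^*_\lambda(B,m)\ \le\ Ce^{-c\mathcal E_\lambda/\log^3d}.$$
*The upper bound is attained by the scheme of Section 4, with $D$ a maximizing value of $r$.*

**Corollary 5.5.** *If $\lambda_i=(d/i)^\alpha$ with $\alpha\ge1$, and $B\le d^2$, then up to constants depending on $\alpha$,*
$$\mathcal E_\lambda\asymp\frac{m\Delta^4}{d}\Big(\frac B{d^2}\Big)^{\min\{1,\ \alpha-1/2\}}.$$

Indeed, the term being maximized is $d^{-2\alpha}\min\{r^{2\alpha-1},Br^{2\alpha-3}\}$. It peaks at $r\asymp\sqrt B$ if $\alpha\le3/2$, and at $r=d$ otherwise.

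**What to store.** For $\alpha>3/2$, an optimal summary is about $B/d$ whitened directions, and the worst-case law of Theorem 5.1 already applies. For $\alpha<3/2$, an optimal summary is the whitening matrix of about $\sqrt B$ coordinates. Within the range of the theorem and up to logarithms, cutting the memory by a factor $F$ multiplies the required shots by $F^{\min\{1,\alpha-1/2\}}$. For a $1/i$ spectrum this factor is $\sqrt F$.

## 6 Conclusion

We determined the trade-off between source memory and target shots for Gaussian embeddings under a shift of the class means. Mixing is optimal when the source is kept, and every substantially smaller summary has a cost that we identified. Our results concern two classes with a shared covariance, and they determine exponents up to constants or logarithms. For a prescribed spectrum, we leave open decay slower than $1/i$ and shot counts outside the range of Theorem 5.4.

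## Appendix A: Theoretical Analysis

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Entropies and divergences are in nats. In the lower bounds we condition on the randomness of the scheme, so the scheme is deterministic.

**Standard facts.** We use the following published results.

- **(F1)** $\Pr(\chi_n^2\le n/2)\le e^{-n/16}$ (Laurent & Massart, 2000).
- **(F2)** For $O$ as in Section 4 and a unit vector $v$, $\Pr(|Ov|^2\le q/(4D))\le e^{-q/4}$ (Dasgupta & Gupta, 2003).
- **(F3)** A $d\times r$ standard Gaussian matrix satisfies $\Pr(\|G\|>\sqrt d+\sqrt r+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001).
- **(F4)** If $\nu=\mathcal N(0,\sigma^2I)$, then $W_2^2(\pi,\nu)\le2\sigma^2\mathrm{KL}(\pi\|\nu)$ for every law $\pi$ (Talagrand, 1996).
- **(F5)** A test between two equally likely laws with KL divergence $K$ has error at least $\max\{e^{-K}/4,\ 1/2-\sqrt{K/8}\}$ (Tsybakov, 2009, Ch. 2).
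- **(F6)** Let $O$ be Haar on $SO(n)$ with $n\ge3$, and let $F$ be $1$-Lipschitz for $\|\cdot\|_F$. Then $\mathbb Ee^{t(F(O)-\mathbb EF)}\le e^{Ct^2/n}$ for all real $t$ (Meckes, 2019, Ch. 5).

### A.1 Proof of Proposition 4.1

Since $\Sigma_D\succeq I$, the entries of $O\Sigma_D^{-1/2}$ lie in $[-1,1]$. This gives the bit count. The rounding ensures $\|A\Sigma_D^{1/2}-O\|\le1/(8\sqrt D)$.

Multiply $A$ by $8/9$, which does not change predictions. Then $A\Sigma_DA^\top\preceq I$. By (F2), outside an event of probability $e^{-q/4}$, the vector $v=A\mu_{t,D}$ satisfies
$$|v|\ge\tfrac89\big(\tfrac12-\tfrac18\big)\Delta_D\sqrt{q/D}=\tfrac13\Delta_D\sqrt{q/D}.$$

Fix such an $A$. The score multiplied by the true label is $X=\langle v+\xi/\sqrt m,\ v+\xi'\rangle$. Here $\xi,\xi'$ are independent centered Gaussians in $\mathbb R^q$ with covariance at most $I$. Let $0\le u\le1/4$. Integrating over $\xi'$ and then applying Cauchy–Schwarz gives
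$$\begin{aligned}\mathbb Ee^{-uX}&\le e^{-u|v|^2+u^2|v|^2}\ \mathbb E\exp\Big(-\frac{u\langle v,\xi\rangle}{\sqrt m}+\frac{u^2|\xi|^2}{m}\Big)\\&\le e^{-u|v|^2+2u^2|v|^2}\,(1-4u^2/m)^{-q/4}\\&\le\exp\big(-u|v|^2+2u^2(|v|^2+q/m)\big).\end{aligned}$$
Taking $u=|v|^2/(4(|v|^2+q/m))$ yields
$$\Pr(X\le0)\le\exp\Big(-\frac{m|v|^4}{8(q+m|v|^2)}\Big)\le\exp\Big(-c\,\frac qD\cdot\frac{m\Delta_D^4}{D+m\Delta_D^2}\Big).$$
Since $\Delta_D^2\le D$, the last bound also dominates $e^{-q/4}$ when $c\le1/4$. ∎

### A.2 Proof of Proposition 5.2

Least squares commutes with invertible changes of coordinates, so assume $\Sigma=I$. A mixed embedding multiplied by its label has mean $(1-s)\mu_s+s\bar t$ and covariance $(1-s)^2I+s^2\hat S$, where $\hat S=\frac1m\sum_i(t_i-\bar t)(t_i-\bar t)^\top$. By the Sherman–Morrison formula, the least-squares probe is a positive multiple of
$$(1-s)^2\big((1-s)^2I+s^2\hat S\big)^{-1}\big((1-s)\mu_s+s\bar t\big).$$
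As $s\uparrow1$, this tends to $\Pi\bar t$, where $\Pi$ projects onto $\ker\hat S$. This kernel is a uniformly random subspace of dimension $d-m+1$, independent of $\bar t$. The limiting classifier is therefore the unrounded scheme of Section 4 with $D=d$ and $q=d-m+1$. Its score is nonzero almost surely, so the errors converge. Proposition 4.1 completes the proof. ∎

### A.3 Proof of Theorem 5.1

Part (2) is Proposition 4.1 with $D=d$ and $q=\min\{d,\lfloor B/(Cd\log\kappa)\rfloor\}$. We prove part (1). Since $1\le\Delta^2\le cd$, we may assume that $d$ exceeds any fixed constant.

**The hard distribution.** Put
$$r=\lfloor d/2\rfloor,\qquad L=\frac{\kappa}{10d},\qquad \rho=\frac{4\Delta^2}{d}\le\frac12.$$
Let $G$ be a $d\times r$ standard Gaussian matrix, and let $\theta\sim\mathcal N(0,\rho I)$ be independent of it. Set $\Sigma=I+LGG^\top$ and $\mu_t=\theta$. Let $\mu_s$ be any function of $G$, so that $M$ is a function of $G$.

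If $\|G\|\le3\sqrt d$, then $\Sigma\preceq\kappa I$. Also, $\theta^\top\Sigma^{-1}\theta$ is at least the squared norm of the projection of $\theta$ onto $\ker G^\top$, which has law $\rho\chi^2_{d-r}$. By (F1) and (F3), the instance is admissible except with probability $2e^{-d/32}$. We extend the scheme arbitrarily to inadmissible instances.

**Revealing the nuisance in the shots.** Write
$$t_i=\theta+\sqrt L\,Ga_i+N_i,\qquad z=y\theta+\sqrt L\,Ga+N_0,$$
with independent standard Gaussian vectors $a,a_1,a_2,\dots$ and $N_0,N_1,\dots$. Let $\mathcal S_n=(a_i,Ga_i)_{i\le n}$. We give the decoder $\mathcal F=(M,\mathcal S_m,a)$, which can only help it.

The shots now reduce to the vectors $\theta+N_i$. Their sufficient statistic is the posterior mean
$$\hat\theta\sim\mathcal N(0,\eta^2I),\qquad \eta^2=\frac{m\rho^2}{1+m\rho}\le\rho.$$
The difference $\theta-\hat\theta$ is independent of these vectors and has covariance $(\rho-\eta^2)I$. So $z$ equals $y\hat\theta+\sqrt L\,Ga$ plus independent Gaussian noise of covariance $(1+\rho-\eta^2)I$.

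Put $\tau=1+\rho-2\eta^2\in[\frac12,\frac32]$ and $\nu=\mathcal N(0,2\eta^2I)$. Take fresh independent $u,u'\sim\nu$ and $N\sim\mathcal N(0,I)$. The same joint law of $(y,\mathcal F,\hat\theta,z)$ is obtained from
$$\hat\theta=\frac{u+u'}2,\qquad z=yu+\sqrt L\,Ga+\sqrt\tau N.$$
Let $P_\pm$ be the law of $(\mathcal F,z,u+u')$ given $y=\pm1$, and put $Z=u+\sqrt L\,Ga+\sqrt\tau N$.

**Lemma A.1.** $\mathrm{KL}(P_+\|P_-)\le4\,I(u;Z\mid\mathcal F)$.

*Proof.* By the symmetry $(u,u')\mapsto(-u,-u')$, the law $P_\pm$ is that of $(\mathcal F,Z,\pm(u+u'))$. Let $\pi$ be the conditional law of $u$ given $(\mathcal F,Z)$, and let $\check\pi$ be its reflection through the origin. Then
$$\mathrm{KL}(P_+\|P_-)=\mathbb E\,\mathrm{KL}(\pi*\nu\,\|\,\check\pi*\nu).$$
Apply joint convexity of KL to an optimal coupling of $\pi$ and $\check\pi$, a standard smoothing step (cf. Bobkov et al., 2001). Then use the triangle inequality, the symmetry of $\nu$, and (F4):
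$$\mathrm{KL}(\pi*\nu\,\|\,\check\pi*\nu)\le\frac{W_2^2(\pi,\check\pi)}{4\eta^2}\le\frac{W_2^2(\pi,\nu)}{\eta^2}\le4\,\mathrm{KL}(\pi\|\nu).$$
Finally, $\mathbb E\,\mathrm{KL}(\pi\|\nu)=I(u;Z,\mathcal F)=I(u;Z\mid\mathcal F)$, because $u$ is independent of $\mathcal F$. ∎

The next lemma is the main step. A message that helps at the true noise level also helps at every larger noise level, given one more nuisance sample. It must pay for each of these levels, which produces the factor $\log\kappa$.

**Lemma A.2.** $I(u;Z\mid\mathcal F)\le C\eta^2\min\big\{d,\ (1+B/d)/\log\kappa\big\}$.

*Proof.* Put $\delta=2\eta^2/\tau\le4\eta^2\le2$. Revealing $Ga$ gives the bound $\frac d2\log(1+\delta)\le2d\eta^2$, whatever $M$ is.

For the other bound, let $N'$ be a fresh standard Gaussian vector, and define
$$h_n(\sigma)=h(Ga+\sqrt\sigma N\mid M,\mathcal S_n,a),$$
$$\phi_n(\sigma)=h_n((1+\delta)\sigma)-h_n(\sigma)=I\big(N';\ \sigma^{-1/2}Ga+N+\sqrt\delta N',\ M,\ \mathcal S_n,\ a\big).$$
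Here $h$ is differential entropy, and $h_n$ is nondecreasing in $\sigma$. With $\sigma_0=\tau/L$, we have $I(u;Z\mid\mathcal F)=\phi_m(\sigma_0)$.

*Step 1: comparing noise levels.* We claim that
$$\phi_m(\sigma_0)\le\phi_n(\sigma)\qquad\text{for all }n>m\text{ and }\sigma\ge\sigma_0.\tag{1}$$
Define $\tilde a$ by
$$\sigma_0^{-1/2}\tilde a=\sigma^{-1/2}a+(\sigma_0^{-1}-\sigma^{-1})^{1/2}a_{m+1}.$$
This is a standard Gaussian vector, independent of $(G,\mathcal S_m,N,N')$. Since $\mathcal S_n$ contains $a_{m+1}$ and $Ga_{m+1}$, the tuple
$$\big(\sigma_0^{-1/2}G\tilde a+N+\sqrt\delta N',\ M,\ \mathcal S_m,\ \tilde a\big)$$
is a function of the tuple that defines $\phi_n(\sigma)$. Data processing proves (1).

Let $K=\lfloor\log(1/\sigma_0)/\log(1+\delta)\rfloor$. Summing (1) over $\sigma=(1+\delta)^j\sigma_0$ for $0\le j<K$ gives
$$K\phi_m(\sigma_0)\le h_n(1)-h_n(0).\tag{2}$$

*Step 2: choosing $n$.* Let $I_n=I(M;Ga\mid\mathcal S_n,a)$. Then $I_n=I(M;\mathcal S_{n+1})-I(M;\mathcal S_n)$, so $\sum_nI_n\le B\log2$. Hence some $n$ with $m<n\le m+\lceil d/8\rceil$ has $I_n\le6B/d$. For this $n$, we have $r-n-2\ge d/8$.

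Given $(\mathcal S_n,a)$ alone, $Ga$ is Gaussian with covariance $\chi I$. Here $\chi\sim\chi^2_{r-n}$ is the squared distance from $a$ to the span of $a_1,\dots,a_n$. Therefore
$$h_n(1)\le\tfrac d2\,\mathbb E\log\big(2\pi e(\chi+1)\big),\qquad h_n(0)=\tfrac d2\,\mathbb E\log(2\pi e\chi)-I_n.$$
Since $\mathbb E\chi^{-1}=1/(r-n-2)$, the right side of (2) is at most $4+6B/d$.

*Step 3: counting levels.* For large $d$, the assumption $\kappa\ge d^2$ gives $1/\sigma_0\ge\kappa/(15d)\ge\kappa^{1/4}\ge1+\delta$. Hence $K\ge\log\kappa/(8\delta)\ge\log\kappa/(32\eta^2)$. Substituting in (2) proves the lemma. ∎

**Completing the proof.** We have $d\eta^2\le16m\Delta^4/(d+m\Delta^2)$ and $B\ge d$. The two lemmas therefore give $\mathrm{KL}(P_+\|P_-)\le C\mathcal E$. By (F5),
$$\mathrm{err}^*(B,m)\ge\max\Big\{\tfrac14e^{-C\mathcal E},\ \tfrac12-C\sqrt{\mathcal E}\Big\}-2e^{-d/32}.$$
The hypotheses give $1/(2d^2)\le\mathcal E\le cd$. For small enough $c$, the last term is absorbed into the constants. ∎

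### A.4 Proof of Theorem 5.4

Throughout this section, $\rho=\Delta^2/d$.

#### A.4.1 Analysis of arbitrary schemes

The label determines the sign of a correlation between the shots and the test point. We move this correlation onto the top half of the eigenvectors, then onto the top quarter, and so on, until it is removed. A short message says little about any one of these splits, so the decoder barely notices each move.

**Notations.** Put $\gamma=\rho\sqrt m$. An orthogonal transformation of the index $i$ turns the shots into $x=\sqrt m\,\bar t$ and $m-1$ *residuals*. Given $U$, the residuals are independent $\mathcal N(0,\Sigma)$ vectors, independent of $(x,z)$. After integrating out $\mu_t$, the pair $(x,z)$ given $(U,y)$ is centered Gaussian with covariance
$$\begin{pmatrix}\Sigma+m\rho I&\Xi\\ \Xi&\Sigma+\rho I\end{pmatrix},\qquad\Xi=y\gamma I.\tag{3}$$
For other choices $\Xi=\Xi(U)$, let $Q_\Xi$ be the resulting law of the decoder's input $(M,x,z,\text{residuals})$.

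Let $P_r$ project onto the first $r$ columns of $U$, and put $P_{1/2}=0$ and $\Xi_r=\gamma\frac drP_r$. Thus $\Xi_d=\gamma I$ and $\Xi_{1/2}=0$. For $r\in\{1,2,4,\dots,d\}$, define
$$R_r=2P_{r/2}-P_r,\qquad\varepsilon_r=\frac{2\gamma d}{r\lambda_r},\qquad k_r=\min\{r,\ m+B/r\}.$$
Then $\Xi_{r/2}-\Xi_r=\frac12\varepsilon_r\lambda_rR_r$. Since $r\lambda_r\ge d$ and $\gamma\le m\rho\le1/(8\log_2d)$,
$$\sum_r\varepsilon_r\le\tfrac12.\tag{4}$$

The first lemma bounds a conditional mean by concentration, a device familiar from estimation under communication constraints (Barnes et al., 2020).

**Lemma A.3.** *Let $v_1,\dots,v_{m+1}$ be random vectors, jointly independent of $U$. Let $\mathcal G$ be generated by all $v_i$, all $Uv_i$, and the last $d-r$ columns of $U$. Put $\bar R=\mathbb E[R_r\mid\mathcal G,M]$. Then*
$$\mathbb E\exp(s\|\bar R\|_F^2)\le e^{Csk_r}\qquad\text{for }0\le s\le c.$$
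*In particular, $\mathbb E\|\bar R\|_F^2\le Ck_r$.*

*Proof.* We always have $\|\bar R\|_F^2\le r$. It therefore suffices to prove the bound with $m+B/r$ in place of $k_r$, and we may assume $r\ge2m+6$.

Write $R_r=UJU^\top$. The diagonal matrix $J$ has $r/2$ entries $+1$, then $r/2$ entries $-1$, then zeros. Let $H$ be the orthogonal complement of $\operatorname{span}(v_1,\dots,v_{m+1},e_{r+1},\dots,e_d)$. Let $\Pi$ be its projector and $n\ge r-m-1\ge r/2$ its dimension. Given $\mathcal G$, the restriction of $U$ to $H$ has the law of $U_0O$, where $U_0$ is a fixed isometry and $O$ is Haar on the orthogonal group of $H$.

Put $J'=\Pi J\Pi$ and $J''=J'-\frac{\operatorname{tr}J'}{n}\Pi$. The space $H$ has codimension at most $m+1$ in $\operatorname{span}(e_1,\dots,e_r)$. Hence $\|J-J'\|_F^2\le2(m+1)$ and $|\operatorname{tr}J'|\le\min\{m+1,n\}$. It follows that
$$\|J-J''\|_F^2\le3(m+1),\qquad\operatorname{tr}J''=0,\qquad\|J''\|\le2.$$

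For $\|Y\|_F=1$, the function $O\mapsto\langle Y,U_0OJ''O^\top U_0^\top\rangle$ is $4$-Lipschitz and has mean zero. Its law is unchanged if $O$ is restricted to determinant one, since $J''$ commutes with a reflection of $H$. So (F6) applies.

Let $e^{-\ell}$ be the conditional probability, given $\mathcal G$, of the observed value of $M$. Put $X=\mathbb E[UJ''U^\top\mid\mathcal G,M]$. For each value of $(\mathcal G,M)$, Jensen's inequality gives
$$e^{t\langle Y,X\rangle}\le e^{\ell+Ct^2/n}\qquad\text{for all }t\text{ and all }Y\text{ with }\|Y\|_F=1.$$
Optimizing over $Y$ and $t$ gives $\|X\|_F^2\le C\ell/r$. Therefore $\|\bar R\|_F^2\le C(m+\ell/r)$.

Since $M$ takes at most $2^B$ values, $\mathbb Ee^\ell\le2^B$. Thus $\mathbb Ee^{w\ell}\le2^{wB}$ for $0\le w\le1$. Taking $w=Cs/r$ proves the first claim, and the second follows by Jensen's inequality. ∎

**Lemma A.4.** *Let $\mathcal A$ be a set of decoder inputs. For $t\in[0,1]$, put $\Xi(t)=(1-t)\Xi_r+t\Xi_{r/2}$ and $p(t)=Q_{\Xi(t)}(\mathcal A)$. Then*
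$$|p'|\le C\varepsilon_r\sqrt{k_r}.$$
*Where $p>0$, the function $f=\sqrt{1+\log(1/p)}$ satisfies*
$$|f'|\le C\varepsilon_r\big(f+\sqrt{k_r}\big).$$
*The same bounds hold along the path $-\Xi(t)$.*

*Proof.* Fix $t$. The matrix $\Xi(t)$ is diagonal in the basis $U$ and supported on the range of $P_r$. Its norm is at most $\varepsilon_r\lambda_r\le\lambda_r/2$. So (3) remains positive semidefinite after subtracting $\frac12\lambda_rP_r$ from both diagonal blocks. Given $U$, we can therefore write
$$(x,z)=(x',z')+\sqrt{\lambda_r/2}\,(g_1,g_2).$$
Here $(x',z')$ has the reduced covariance. The vectors $g_1,g_2$ are standard Gaussians on the range of $P_r$, independent of each other and of the other vectors.

Giving $(g_1,g_2)$ cross-covariance $h\varepsilon_rR_r$ changes $\Xi(t)$ to $\Xi(t+h)$. At $h=0$, the derivative of their log-density is $\varepsilon_rg_1^\top R_rg_2$. Differentiating the Gaussian integral gives
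$$p'(t)=\varepsilon_r\,\mathbb E\big[\mathbf 1_{\mathcal A}\ g_1^\top R_rg_2\big].$$

Apply Lemma A.3, taking the $v_i$ to be the coordinate vectors of $x'$, $z'$ and the residuals in the basis $U$. They are independent of $U$, because every covariance block is deterministic in that basis. The projector $P_r$ is $\mathcal G$-measurable, so $(g_1,g_2)$ is independent of $U$ given $\mathcal G$. The decoder's input is determined by $(\mathcal G,M,g_1,g_2)$. Hence
$$p'(t)=\varepsilon_r\,\mathbb E[\mathbf 1_{\mathcal A}S],\qquad S=g_1^\top\bar Rg_2.$$
The first bound follows from $\mathbb ES^2=\mathbb E\|\bar R\|_F^2\le Ck_r$.

For the second, note that $\|\bar R\|\le1$. For $|u|\le c$, Lemma A.3 gives
$$\mathbb Ee^{uS}=\mathbb E\det(I-u^2\bar R^2)^{-1/2}\le\mathbb Ee^{u^2\|\bar R\|_F^2}\le e^{Cu^2k_r}.$$
By Jensen's inequality conditional on $\mathcal A$,
$$\big|\mathbb E[S\mid\mathcal A]\big|\le Cuk_r+\frac{\log(1/p)}u\qquad\text{for }0<u\le c.$$
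Taking $u=cf/(f+\sqrt{k_r})$ gives $|p'|/p\le C\varepsilon_rf(f+\sqrt{k_r})$. Since $f'=-p'/(2pf)$, the second bound follows. For the path $-\Xi(t)$, replace $R_r$ by $-R_r$. ∎

**Completing the proof.** Put $\Gamma=\sum_r\varepsilon_r\sqrt{k_r}$. Since $B\ge md$, we have $k_r\le2\min\{r,B/r\}$. Thus $\varepsilon_r^2k_r\le8\mathcal E_\lambda$ and
$$\Gamma\le C\sqrt{\mathcal E_\lambda}\,\log d.$$

Let $\mathcal A$ be the set on which the decoder predicts $+1$. Its error is $\frac12\big(1-Q_{\gamma I}(\mathcal A)+Q_{-\gamma I}(\mathcal A)\big)$. Join the paths of Lemma A.4 from $\gamma I$ to $0$, and then from $0$ to $-\gamma I$. The first bound of the lemma shows that the error is at least $\frac12-C\Gamma$.

If $Q_{\gamma I}(\mathcal A)<1/2$, the error is at least $1/4$. Otherwise $f\le2$ at the start of the path. Given $U$, all covariances on the path are nonsingular. The laws are therefore mutually absolutely continuous, and $p$ stays positive. By Grönwall's inequality and (4), $f\le C(1+\Gamma)$ at the end of the path. Hence $Q_{-\gamma I}(\mathcal A)\ge ce^{-C\Gamma^2}$. This proves both lower bounds.

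#### A.4.2 Analysis of Crop, Whiten & Sketch

Constants may now depend on $\beta$. Let $D$ attain the maximum in $\mathcal E_\lambda$. We have $\kappa=\lambda_1\le\beta^{\log_2d}$ and $B\ge Cd\log d$. So the budget allows an integer $q$ with $1\le q\le D$ and
$$q\ge\frac{c\min\{D,B/D\}}{\log d}.$$
It remains to bound the separation that survives cropping.

Let $u_i$ be the columns of $U$. Write $\Sigma_D=H_1+H_2$, where $H_1$ collects the terms $\lambda_iu_{i,D}u_{i,D}^\top$ with $i\le D/4$. Regularity gives $i\lambda_i\le\beta^2D\lambda_D$ for $i>D/4$. Hence
$$T:=\sum_{i>D/4}\lambda_i\le\beta^2D\lambda_D(1+\log d).$$

Each $u_i$ is uniform on the sphere. Applying Jensen's inequality to the squared radius of a standard Gaussian vector gives
$$\mathbb Ee^{d|u_{i,D}|^2/4}\le\mathbb Ee^{\chi_D^2/4}=2^{D/2}.$$
By convexity, the same bound holds with $|u_{i,D}|^2$ replaced by the weighted average $\operatorname{tr}(H_2)/T$. So $\operatorname{tr}H_2\le4DT/d$, except with probability $e^{-D/2}$.

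Put $\omega=16\beta^2(1+\log d)D\lambda_D/d$, which is at least $1$. On the event above, at most $D/4$ eigenvalues of $H_2$ exceed $\omega$. Since $H_1$ has rank at most $D/4$, at least $D/2$ eigenvalues of $\Sigma_D$ are at most $\omega$. The vector $\mu_{t,D}\sim\mathcal N(0,\rho I)$ is independent of $\Sigma_D$. By (F1), except with further probability $e^{-D/32}$,
$$\mu_{t,D}^\top\Sigma_D^{-1}\mu_{t,D}\ge\Delta_D^2:=\frac{\rho D}{4\omega}.$$

Since $m\rho\le1$, we have $m\Delta_D^2\le D$. Proposition 4.1 bounds the error by
$$2\exp\big(-cqm\rho^2/\omega^2\big)+2e^{-D/32}.$$
Finally,
$$D\ \ge\ \frac{qm\rho^2}{\omega^2}\ \ge\ \frac{c\,m\Delta^4\min\{D,B/D\}}{(D\lambda_D)^2\log^3d}\ =\ \frac{c\,\mathcal E_\lambda}{\log^3d},$$
which proves the upper bound. ∎
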